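\documentclass[12pt,a4paper]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title{Fixed Points of a Random Asymmetric Network:\\ A Short Proof without Replicas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recurrent network with asymmetric synapses need not have any fixed point. How many does it typically acquire when each neuron is also coupled to itself? For $N$ binary neurons with independent Gaussian synapses and self-coupling $J_D>0$, Scardecchia used the replica method to obtain the answer $\exp\{N\log(2\Phi(J_D))+o(N)\}$, where $\Phi$ is the standard Gaussian distribution function.

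We give a short rigorous proof of this formula for every $J_D>0$, and of the accompanying formulas for the free energy, energy and entropy at every positive temperature and every $J_D\ge0$. First, a calculus inequality shows that the second moment of the partition function is at most $N+1$ times its squared mean. Then, we show that fixed points survive a small change of the synapses, once a few neurons are flipped. By Gaussian concentration, these two facts give the result with high probability, with an explicit rate of convergence. The argument needs no ansatz, saddle point or numerical computation.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

If a network is to store information in its fixed points, the first thing to know is how many it has. The main analytical result of Scardecchia's thesis \cite{thesis} answers this question for a fully asymmetric Gaussian network of $N$ binary neurons with self-coupling $J_D>0$. With high probability,
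\begin{equation}
  \frac1N\log\#\{\text{fixed points}\}=\log2+\log\Phi(J_D)+o(1).
  \label{eq:intro}
\end{equation}
More generally, the quenched free energy of the model agrees with the annealed one at all temperatures.

The right-hand side of \eqref{eq:intro} is easy to guess. There are $2^N$ states, and in each of them the neurons are independently stable with probability close to $\Phi(J_D)$. The difficulty is to show that this average is not produced by rare networks. In \cite{thesis}, this is addressed by a replica calculation whose saddle point equations are explored numerically. Our aim is to replace that calculation with two elementary lemmas.

\subsection{Structure of the Paper}

\begin{itemize}
  \item In Section \ref{sec:background}, we discuss earlier work and state the three classical tools that we use.
  \item In Section \ref{sec:main}, we define the model, prove the two lemmas, and deduce the theorem, which is stated in full in Section \ref{sec:count}.
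  \item In Section \ref{sec:conclusion}, we compare the proof with existing arguments and describe its scope.
\end{itemize}

\section{Background and Related Work}
\label{sec:background}

We first review the existing derivations of \eqref{eq:intro}. We then turn to rigorous work on neighboring models, from which we borrow our general strategy, and finally list the results that we assume.

\subsection{Fixed Points of Asymmetric Networks}

Attractors of asymmetric binary networks have long been studied in physics, for example by Gutfreund, Reger and Young \cite{gry}. Formula \eqref{eq:intro} is derived in \cite[Chapter 3]{thesis} under the replica-symmetric ansatz, and recovered there under one step of replica symmetry breaking; see also the companion paper \cite{badalotti} and the review \cite{review}. More recently, Scardecchia and Zecchina \cite[Appendix A]{dendritic} treated an extension of the model by the annealed estimate, the replica method and belief propagation. The same exponent appears as an average growth rate in the perturbative analysis of a continuous model by Marino, Livi and Politi \cite{marino}.

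We are not aware of an earlier rigorous proof of \eqref{eq:intro}. The thesis does suggest a second moment argument, remarking that the relative variance of the partition function vanishes. We take up the idea of using two moments. However, as we check in Section \ref{sec:variance}, the relative variance stays bounded away from zero, so a further step is needed.

\subsection{Second Moments and Stable Configurations}

The strategy of upgrading a weak second moment bound by concentration of measure goes back to Frieze \cite{frieze}. Dandi, Gamarnik and Zdeborov\'a \cite{dgz} applied it to stable local optima with symmetric couplings, together with a small shift of the stability threshold, a device that we also use. Their proof relies on numerical solutions of nonlinear equations and allows $o(N)$ unstable sites. Minzer, Sah and Sawhney \cite{mss} obtained friendly bisections of dense random graphs with no exceptional vertices, through a sharp second moment computation and an isoperimetric argument. The closest rigorous result that we know with asymmetric interactions is due to Anastos, Cooley, Kang and Kwan \cite{ackk}. They use a second moment bound and concentration to find majority $2$-colorings of random directed graphs, again with $o(N)$ exceptions.

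The outline of our proof, including the idea of correcting an approximate solution, thus belongs to this literature. Our contribution is the pair of lemmas that make it short for the present model, and that count exact fixed points.

\subsection{Three Classical Tools}

\paragraph{Plackett's identity \cite{plackett}.}
If $X,Y$ are jointly Gaussian, each standard, with correlation $\rho\in(-1,1)$, then for every real $\kappa$,
\begin{equation}
  \frac{\partial}{\partial\rho}\,\Prob(X>-\kappa,\;Y>-\kappa)
  =\frac{e^{-\kappa^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.
  \label{eq:plackett}
\end{equation}

\paragraph{The Paley--Zygmund inequality.}
If $Z\ge0$ and $0<\E Z^2<\infty$, then
\begin{equation}
  \Prob\bigl(Z\ge\tfrac12\E Z\bigr)\ge\frac{(\E Z)^2}{4\,\E Z^2}.
  \label{eq:pz}
\end{equation}

\paragraph{Gaussian concentration \cite{maurey}, \cite[Lecture 8]{ball}.}
If $V$ is a standard Gaussian vector in $\mathbb R^d$, $A$ is a Borel set and $r>0$, then, for the Euclidean distance,
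\begin{equation}
  \Prob(V\in A)\;\Prob\bigl(\dist(V,A)\ge r\bigr)\le e^{-r^2/4}.
  \label{eq:concentration}
\end{equation}

\section{Counting Fixed Points in a Random RNN}
\label{sec:main}

This section contains the whole proof. We first show, by computing two moments, that a fraction at least $1/(4N+4)$ of all networks have the predicted number of fixed points. We then transfer these fixed points to all nearby networks. Finally, we observe that almost every network is nearby.

\subsection{Model Definition}

Let $N\ge2$, and let $J=(J_{ij})_{i\ne j}$ have independent $\mathcal N(0,1/N)$ entries. For a state $s\in\{\pm1\}^N$, put
\[
  h_i(s;J)=s_i\sum_{j\ne i}J_{ij}s_j .
\]
Neuron $i$ is \emph{stable} if $J_D+h_i(s;J)>0$, and $s$ is a \emph{fixed point} if all neurons are stable. Ties have probability zero. As in \cite{thesis}, the energy $E_J(s)$ is twice the number of unstable neurons.

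Fix an inverse temperature $\beta\in(0,\infty]$ and set $\theta=e^{-2\beta}\in[0,1)$. Let $w(x)=1$ for $x>0$ and $w(x)=\theta$ for $x\le0$. The partition function $\sum_s e^{-\beta E_J(s)}$ is then
\begin{equation}
  Z_J(J_D)=\sum_{s}\prod_{i=1}^N w\bigl(J_D+h_i(s;J)\bigr).
\end{equation}
At $\beta=\infty$, it is the number of fixed points. For a standard Gaussian $X$, and with $H=1-\Phi$, define
\begin{equation}
  z(\kappa)=\E\,w(\kappa+X)=\theta+(1-\theta)\Phi(\kappa)=1+(e^{-2\beta}-1)H(\kappa).
\end{equation}

\subsection{Disorder Average}

Let $\sigma=\sqrt{1-1/N}$. It is convenient to write the self-coupling as $\sigma\kappa$, since $w(\sigma\kappa+h)=w(\kappa+h/\sigma)$. For each state, the variables $h_i/\sigma$ are standard Gaussians, and they are independent because they involve different rows of $J$. Hence
\begin{equation}
  \E Z_J(\sigma\kappa)=\bigl(2z(\kappa)\bigr)^N .
  \label{eq:first}
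\end{equation}

For the second moment, let $g(\rho)=\E[w(\kappa+X)\,w(\kappa+Y)]/z(\kappa)^2$, where $X,Y$ are standard Gaussians with correlation $\rho$. This function is continuous on $[-1,1]$ and positive on $(-1,1)$, and $g(0)=1$. Integrating \eqref{eq:plackett} with $\rho=\sin t$ gives, for $|\alpha|\le\pi/2$,
\begin{equation}
  g(\sin\alpha)=1+c\int_0^\alpha e^{-\kappa^2/(1+\sin t)}\,dt,
  \qquad c=\frac{(1-\theta)^2}{2\pi z(\kappa)^2}.
  \label{eq:g}
\end{equation}
In particular, $g$ is increasing.

Consider two states $s,s'$ that agree at $n$ sites. Put $\tau_i=s_is_i'$, so that their overlap is $q=\frac1N\sum_i\tau_i=2n/N-1$. The correlation between $h_i(s;J)$ and $h_i(s';J)$ is
\[
  \frac{\tau_i\sum_{j\ne i}\tau_j}{N-1}=\frac{N\tau_iq-1}{N-1}\le\tau_iq .
\]
Since the rows are independent and $g$ is nonnegative and increasing, we obtain
\begin{equation}
  \frac{\E Z_J(\sigma\kappa)^2}{(\E Z_J(\sigma\kappa))^2}
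  \le\sum_{n=0}^N2^{-N}\binom Nn\,g(q)^n\,g(-q)^{N-n},
  \qquad q=\frac{2n}N-1 .
  \label{eq:second}
\end{equation}
Here and below, $0^0=1$.

\subsection{Bounding the Second Moment}

We will show that no term in \eqref{eq:second} exceeds $1$, provided that
\begin{equation}
  (1-\theta)^2\bigl(1+\min\{|\kappa|,1\}\bigr)\le4z(\kappa)^2 .
  \label{eq:condition}
\end{equation}
\emph{This condition holds for every $\kappa\ge0$.} Indeed, $\Phi$ is increasing and concave on $[0,\infty)$, with $\Phi(0)=\frac12$ and $\Phi(1)>\frac34$. Therefore $4\Phi(\kappa)^2\ge4\Phi(\kappa)-1\ge1+\min\{\kappa,1\}$, while $z\ge(1-\theta)\Phi$. \emph{If $\theta>0$, it also holds in a neighborhood of $\kappa=0$}, because at $\kappa=0$ it is the strict inequality $(1-\theta)^2<(1+\theta)^2$.

\begin{lemma}
\label{lem:moment}
If $\kappa$ satisfies \eqref{eq:condition}, then $\E Z_J(\sigma\kappa)^2\le(N+1)\,\bigl(\E Z_J(\sigma\kappa)\bigr)^2$.
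\end{lemma}

\begin{proof}
It suffices to prove that
\begin{equation}
  g(q)^{1+q}\,g(-q)^{1-q}\le(1+q)^{1+q}(1-q)^{1-q},\qquad -1\le q\le1,
  \label{eq:overlap}
\end{equation}
because the $n$-th term of \eqref{eq:second} is then at most the binomial probability $\binom Nn(\frac nN)^n(1-\frac nN)^{N-n}$. By symmetry, we may assume that $q=\sin\alpha$ with $0\le\alpha\le\pi/2$. Set $u=\tan(\alpha/2)$, so that
\begin{equation}
  1\pm q=\frac{(1\pm u)^2}{1+u^2},\qquad q-u=\frac{u(1-u^2)}{1+u^2}\ge0 .
  \label{eq:halfangle}
\end{equation}

\emph{Step 1: a linear bound.} Write $x=\kappa^2/\cos^2t$, so that $\kappa^2/(1\pm\sin t)=x(1\mp\sin t)$. By \eqref{eq:g},
\[
  M:=\frac{1+u}2\,g(q)+\frac{1-u}2\,g(-q)
  =1+c\int_0^\alpha e^{-x}\bigl[\sinh(x\sin t)+u\cosh(x\sin t)\bigr]\,dt .
\]
For $0\le t<\alpha$ we have $\cosh(x\sin t)\le\cosh x$ and, by convexity,
\[
  \sinh(x\sin t)\le\sin t\,\sinh x=\tan(t/2)\,(1+\cos t)\sinh x\le u\,(1+\cos t)\sinh x .
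\]
Moreover, $e^{-x}\sinh x=\frac12(1-e^{-2x})\le\min\{x,1\}\le\min\{\sqrt x,1\}$, and $\sqrt x\cos t=|\kappa|$. The integrand is therefore at most
\[
  u\,\bigl(1+e^{-x}\sinh x\,\cos t\bigr)\le u\,\bigl(1+\min\{|\kappa|,1\}\bigr),
\]
and \eqref{eq:condition} gives $M\le1+2u\alpha/\pi$.

The function $q+u=\sin\alpha+\tan(\alpha/2)$ is concave on $[0,\pi/2]$, since its derivative $\cos\alpha+(1+\cos\alpha)^{-1}$ is decreasing there. Its values at the endpoints are $0$ and $2$, so $q+u\ge4\alpha/\pi$. We conclude that
\begin{equation}
  M\le1+\tfrac12\,u\,(q+u).
  \label{eq:linear}
\end{equation}
For $q=1$ this says that $g(1)\le2$, which is \eqref{eq:overlap}.

\emph{Step 2: taking logarithms.} Let $q<1$, and define $\ell(v)=\sum_\pm\frac{1\pm q}2\log(1\pm v)$, so that $\ell'(v)=(q-v)/(1-v^2)$. Apply $\log y\le y-1$ at $y=g(\pm q)/(1\pm u)$. Using \eqref{eq:halfangle} and \eqref{eq:linear}, we find
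\begin{align*}
  \sum_\pm\frac{1\pm q}2\log g(\pm q)-\ell(u)
  &\le\frac{M}{1+u^2}-1
  \le\frac{u(q-u)}{2(1+u^2)}
  =\frac{(q-u)^2}{2(1-u^2)}\\
  &\le\int_u^q\frac{q-v}{1-v^2}\,dv=\ell(q)-\ell(u).
\end{align*}
Cancelling $\ell(u)$ and exponentiating gives \eqref{eq:overlap}.
\end{proof}

\subsection{Perturbing the Couplings}

The partition function is discontinuous in $J$. Nevertheless, a small change of $J$ can noticeably affect only a few neurons in any given state. These neurons can be made stable by flipping them, and the flips barely disturb the others. To make this precise, set
\[
  \varepsilon=N^{-1/2}\log N,\qquad k=N^{1/3},\qquad \delta=2k\varepsilon=2N^{-1/6}\log N,
\]
and let $\|\cdot\|$ denote the Euclidean norm on $\mathbb R^{N(N-1)}$.

\begin{lemma}
\label{lem:repair}
Assume that either $\theta\ge1/(N+1)$, or $\theta=0$ and $J_D>\delta$. For any couplings $J,J'$ with $\|J-J'\|\le\varepsilon$ and $\max_{i\ne j}|J_{ij}|\le\varepsilon$,
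\[
  Z_J(J_D)\ge(N+1)^{-k}\,Z_{J'}(J_D-2\delta).
\]
\end{lemma}

\begin{proof}
For every state $s$, the Cauchy--Schwarz inequality applied to each row gives
\[
  \sum_i\bigl(h_i(s;J)-h_i(s;J')\bigr)^2\le N\|J-J'\|^2\le(\log N)^2 .
\]
Hence the set $B(s)=\{i:|h_i(s;J)-h_i(s;J')|>\delta\}$ has at most $(\log N)^2/\delta^2\le k$ elements.

Suppose that $\theta\ge1/(N+1)$. The ratio of $w(J_D+h_i(s;J))$ to $w(J_D-2\delta+h_i(s;J'))$ is at least $1$ for $i\notin B(s)$, and at least $\theta$ for $i\in B(s)$. Multiplying over $i$ and summing over $s$ proves the claim.

Suppose now that $\theta=0$ and $J_D>\delta$, and let $s$ be a state counted by $Z_{J'}(J_D-2\delta)$. Obtain $\tilde s$ from $s$ by flipping those $i\in B(s)$ for which $h_i(s;J)<0$. This changes each sum $\sum_{j\ne i}J_{ij}s_j$ by at most $2k\varepsilon=\delta$. Therefore
\begin{align*}
  h_i(\tilde s;J)&\ge|h_i(s;J)|-\delta\ge-\delta>-J_D &&\text{for }i\in B(s),\\
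  h_i(\tilde s;J)&\ge h_i(s;J)-\delta\ge h_i(s;J')-2\delta>-J_D &&\text{for }i\notin B(s).
\end{align*}
So $\tilde s$ is counted by $Z_J(J_D)$. Since $s$ and $\tilde s$ differ in at most $k$ places, each $\tilde s$ arises from at most $(N+1)^k$ states $s$.
\end{proof}

\subsection{Computing the Number of Fixed Points}
\label{sec:count}

We can now put the two lemmas together.

\begin{theorem}
Fix $\beta\in(0,\infty]$ and $J_D\ge0$, with $J_D>0$ if $\beta=\infty$. There is a constant $C=C(\beta,J_D)$ such that, for all large $N$, with probability at least $1-e^{-(\log N)^2/5}$,
\begin{equation}
  \Bigl|\frac1N\log Z_J(J_D)-\log2-\log\bigl[1+(e^{-2\beta}-1)H(J_D)\bigr]\Bigr|\le C\,N^{-1/6}\log N .
  \label{eq:theorem}
\end{equation}
In particular, taking $\beta=\infty$, formula \eqref{eq:intro} holds with high probability for every $J_D>0$.
\end{theorem}

\begin{proof}
Let $\kappa=(J_D-2\delta)/\sigma=J_D+O(\delta)$. For large $N$, this $\kappa$ satisfies \eqref{eq:condition}, and one of the two alternatives in Lemma \ref{lem:repair} holds. By \eqref{eq:first}, Lemma \ref{lem:moment} and \eqref{eq:pz}, the set
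\[
  A=\bigl\{J':\;Z_{J'}(J_D-2\delta)\ge\tfrac12\bigl(2z(\kappa)\bigr)^N\bigr\}
\]
has probability at least $1/(4N+4)$. Apply \eqref{eq:concentration} to $V=\sqrt N J$, the Gaussian tail bound to each entry of $J$, and Markov's inequality to $Z_J(J_D)$. This gives, respectively,
\begin{align*}
  \Prob\bigl(\dist(J,A)\ge\varepsilon\bigr)&\le(4N+4)\,e^{-(\log N)^2/4},\\
  \Prob\bigl(\max\nolimits_{i\ne j}|J_{ij}|>\varepsilon\bigr)&\le2N^2\,e^{-(\log N)^2/2},\\
  \Prob\bigl(Z_J(J_D)>e^{(\log N)^2}\,\E Z_J(J_D)\bigr)&\le e^{-(\log N)^2}.
\end{align*}
For large $N$, these add up to at most $e^{-(\log N)^2/5}$. Outside the three events, Lemma \ref{lem:repair} applies with some $J'\in A$, and together with \eqref{eq:first} we get
\[
  \log\bigl(2z(\kappa)\bigr)-\frac{k\log(N+1)+\log2}{N}
  \le\frac1N\log Z_J(J_D)
  \le\log\bigl(2z(J_D/\sigma)\bigr)+\frac{(\log N)^2}{N}.
\]
Since $\log z$ is smooth, both bounds equal $\log(2z(J_D))+O(\delta)$.
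\end{proof}

The statements that accompany this result in \cite{thesis} follow quickly.

\paragraph{Free energy, energy and entropy.}
Let $\beta<\infty$ and $J_D\ge0$. By the Borel--Cantelli lemma, $\frac1N\log Z_J\to\log(2z(J_D))$ almost surely. This variable lies in $[\log2-2\beta,\log2]$, so its mean converges too, and the quenched free energy is the annealed one:
\[
  \lim_{N\to\infty}-\frac{\E\log Z_J}{\beta N}=-\frac1\beta\log\bigl(2z(J_D)\bigr).
\]
The function $\beta\mapsto\frac1N\log Z_J$ is convex, with derivative $-\langle E_J\rangle/N$, where $\langle\cdot\rangle$ is the Gibbs average. Almost surely, it converges at all rational $\beta>0$ to a differentiable limit, so its derivative converges at every $\beta>0$. Thus the energy and the entropy $S=\log Z_J+\beta\langle E_J\rangle$ satisfy
\[
  \frac{\langle E_J\rangle}N\to\frac{2e^{-2\beta}H(J_D)}{z(J_D)},
  \qquad
  \frac SN\to\log\bigl(2z(J_D)\bigr)+\frac{2\beta e^{-2\beta}H(J_D)}{z(J_D)},
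\]
almost surely and, being bounded, in the mean.

\paragraph{Fixed points for $J_D\le0$.}
If $J_D<0$, then by \eqref{eq:first} a fixed point exists with probability at most $(2\Phi(J_D))^N\to0$. If $J_D=0$, the expected number of fixed points is exactly $1$. The number is therefore bounded in probability, in agreement with the vanishing of the exponent in \eqref{eq:intro}. Since fixed points come in pairs $\pm s$, there are none with probability at least $\frac12$. So \eqref{eq:theorem} is false at $(\beta,J_D)=(\infty,0)$, and this point has to be excluded from the theorem.

\subsection{Fluctuations of the Partition Function}
\label{sec:variance}

The proof is complete. We add a remark explaining why Chebyshev's inequality cannot replace Lemma \ref{lem:repair}. Let $\kappa=J_D/\sigma$, and put
\[
  m=\frac{\E[X\,w(\kappa+X)]}{z(\kappa)}=\frac{(1-\theta)\,\Phi'(\kappa)}{z(\kappa)},
  \qquad W=\sum_{i<j}J_{ij}J_{ji}.
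\]
Then $\E W=0$ and $\E W^2<\frac12$. Fix a state $s$, and reweight the law of $J$ by $\prod_i w(J_D+h_i(s;J))$. The rows remain independent. Since $\E[J_{ij}\mid h_i]=s_is_jh_i/(N-1)$, the mean of $J_{ij}$ becomes $s_is_j\,m/\sqrt{N(N-1)}$, and that of $W$ becomes $m^2/2$. Summing over $s$ gives $\E[WZ_J]=\frac12m^2\,\E Z_J$, and the Cauchy--Schwarz inequality yields
\[
  \frac{\Var Z_J}{(\E Z_J)^2}\ge\frac{m^4}2 .
\]
The right-hand side has a positive limit for every $\beta>0$ and every $J_D$.

\section{Conclusion}
\label{sec:conclusion}

\subsection{Summary and Limitations}

We have proved the formula of \cite{thesis} for the number of fixed points, and its extension to all temperatures, for the model exactly as it is defined there. The replicated order parameters, the continuation to zero replicas, the numerical search for saddle points and the stability analysis are all replaced by the single inequality \eqref{eq:overlap} and one round of flips. The proof is also lighter than the rigorous arguments for the neighboring models of Section \ref{sec:background}. Since a factor $N+1$ in the second moment is harmless, no asymptotic expansion is needed. All overlaps are handled at once and by hand, and no unstable neurons are left over.

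Our result concerns the number of fixed points. The thesis also reports numerical evidence for a transition in their local entropy, and experiments with a learning algorithm. We make no claim about either.

\subsection{Future Directions}

The rate in \eqref{eq:theorem} comes from the shift $2\delta$ of the self-coupling and is unlikely to be sharp. Section \ref{sec:variance} suggests looking for a limit law for $Z_J/\E Z_J$ in terms of short cycles of couplings. It would also be interesting to find an analogue of \eqref{eq:overlap} for the dendritic neurons and input fields of \cite{dendritic}.

\end{document}
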